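\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Randomized Actors Are Exponentially Wider than Randomized Critics in Continuous State and Action MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks with frozen random hidden layers are a cheap alternative to fully trained networks in reinforcement learning. For a value function of bounded norm, $O(\epsilon^{-2})$ random features give accuracy $\epsilon$ in any dimension, and the same width has been prescribed for the policy. We determine the width that the policy really needs. To be $\epsilon$-greedy on average for a critic of unit norm, a frozen actor needs $2^{\Theta(1/\epsilon^2)}$ features. The lower bound holds for every choice of frozen layers and for output weights of any size, and a lookup table attains it. For critics that are concave in the action and have rank $\rho$, the exponent is of order $\min\{\sqrt\rho/\epsilon,\,1/\epsilon^2\}$. We also obtain matching bounds for discounted MDPs. There, losing only a small constant fraction of the maximal return requires, in the worst case, a width exponential in the square of the horizon.
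\end{abstract}

\section{Introduction}

Actor-critic methods \cite{lillicrap,schulman} are the usual choice for continuous control. Training all the layers of their two networks is costly and fragile, and much smaller models are often competitive \cite{mania}. Sharma, Jain and Hegde \cite{sharma} therefore proposed \texttt{RANDPOL}, in which the hidden layers of both networks are drawn at random and frozen, and only the output layers are trained. They ask how far such an architecture can go. Their analysis prescribes $O(\epsilon^{-2})$ features for each network, whatever the dimension.

For the critic, this count rests on the theorems of Rahimi and Recht \cite{rr08,rr09}, and with finitely many actions a critic is all one needs \cite{haskell}. The actor is different, because its target is the maximizer of the critic. The error in representing this maximizer is carried as an unquantified term in \cite{antos}. In \cite{sharma} it is set to zero because random features are dense in the continuous functions, but density does not bound the coefficients, and the prescribed width grows with their size. The recent analysis of random-feature policies by He, Filipovi\'c and Gonon \cite{he} obtains the Monte Carlo rate from a regularity assumption on the benchmark policy itself. This leaves a basic question: \emph{if random features suffice for the critic, how many does the actor need?}

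We make three contributions. First, we show that the answer is $2^{\Theta(1/\epsilon^2)}$. The lower bound covers frozen layers of any depth, activation and distribution. Second, we find how the exponent depends on the action side of the problem. For concave critics of rank $\rho$ it is $\min\{\sqrt\rho/\epsilon,1/\epsilon^2\}$ up to absolute constants, and products of the critic's state features are optimal among all frozen architectures. Third, we give the corresponding law for near-optimal policies of discounted MDPs. The hard MDPs satisfy all three assumptions of \cite{sharma}. To our knowledge, these are the first matching bounds on the width of a frozen policy in terms of the critic alone.

It is well known that fixed features approximate a prescribed neuron poorly in mean square \cite{barron,yehudai,kamath}. In our problem no target is prescribed, since any nearly greedy action will do. The closest earlier results concern a single linear form with a margin: the kernel construction of \cite{sss}, the lower bounds of \cite{dls}, and the approximate rank bounds that follow from \cite{nayak,sherstov}. They point to the exponent $1/\epsilon$ that we find for bounded rank, but do not give its growth with the rank or the exponent $1/\epsilon^2$. We borrow several tools. Our lookup table combines tile coding \cite{sutton} with the idea of sketching inner products by a few bits \cite{knr}. Our second construction refines the positive polynomial kernels of \cite{newman,fang}. The lower bounds hide the critic behind random signs, in the spirit of \cite{sherstov}, and use distributions that low-degree polynomials cannot tell apart, as in \cite{buhrman}.

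Section \ref{sec:prelim} sets up the problem. Section \ref{sec:algo} gives the two constructions and the main results, which Section \ref{sec:analysis} proves. Section \ref{sec:examples} compares frozen and trained actors and specializes the bounds to \texttt{RANDPOL}.

\section{Preliminaries}
\label{sec:prelim}

Let $(\X,\U,P,r,\gamma)$ be a discounted MDP. We write $Q^*$ and $V^*$ for its optimal value functions and $V^\pi$ for the value of a stationary policy $\pi:\X\to\U$. All functions are Borel measurable, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive absolute constants that may change from line to line.

\begin{assumption}(\textbf{Regularity})
The state space $\X$ is a compact subset of the unit ball of $\R^{d_X}$. The action space $\U\subset\R^{d_U}$ is compact and convex. Rewards lie in $[0,1]$, so values are at most $Q_{\max}=1/(1-\gamma)$.
\end{assumption}

The critic sees the state through Fourier features $\phi(x;\theta)=\cos(\ip{\omega}{x}+\zeta)$. Here $\theta=(\omega,\zeta)$ has the law $\nu$ under which $\omega$ is standard Gaussian and $\zeta$ is an independent uniform phase. Affine functions on the unit sphere have small coefficients in these features. Indeed, for $|x|=1$,
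\begin{equation}
\label{eq:affine}
h_0+\ip{h}{x}=\E[\alpha(\theta)\phi(x;\theta)],\qquad \alpha=2\sqrt e\,(h_0\cos\zeta-\ip{h}{\omega}\sin\zeta),
\end{equation}
and $\E\alpha^2=2e(h_0^2+|h|^2)$.

\begin{definition}
A function $Q$ is a \emph{critic of norm $B$ and rank $\rho\le\infty$} if
\[
Q(x,u)=g_0(x)+\ip{g(x)}{\chi(u)},\qquad g(x)=\E[\alpha(\theta)\phi(x;\theta)],
\]
where $\alpha$ and $\chi$ take values in $\R^\rho$ (in $\ell^2$ if $\rho=\infty$), $\E|\alpha|^2\le B^2$, $\chi$ is continuous with $|\chi|\le1$, and $g_0$ is arbitrary. It is \emph{concave} if $Q(x,\cdot)$ is concave for every $x$.
\end{definition}

This includes the Fourier class $\mathcal F(\Theta)$ of \cite{sharma}; see Section \ref{sec:randpol}. A critic that is affine in the action up to a state-independent action cost has rank $d_U+1$.

\begin{definition}
A \emph{frozen architecture of width $J$} is a random map $\psi:\X\to\R^J$. Its \emph{actors} are the policies $\pi_W(x)=\mathrm{Proj}_{\U}(W\psi(x))$ with $W\in\R^{d_U\times J}$, where $\mathrm{Proj}_{\U}$ is the Euclidean projection. We call $W\psi$ the \emph{readout}. An actor is \emph{exact} if its readout lies in $\U$ at every state.
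\end{definition}

The law of $\psi$ may depend on $\X$, $\U$, the rank and the accuracy, but not on the critic or the state distribution. The matrix $W$ may depend on everything, and its size is not restricted. The policies of \cite{sharma} are exact actors, and clipping is the projection onto a box.

The regret of an action is $\Delta(x,u)=\max_{u'}Q(x,u')-Q(x,u)$. We measure a policy in two ways:
\begin{itemize}
\item its \emph{average regret} is $\int\Delta(x,\pi(x))\,d\mu(x)$ for a state distribution $\mu$, the quantity that defines the error $e_1$ in \cite{sharma};
\item its \emph{worst-case regret} is $\sup_x\Delta(x,\pi(x))$.
\end{itemize}
Since $|\chi|\le1$, for any vector $\hat g$,
\begin{equation}
\label{eq:plugin}
\hat u\in\arg\max_u\ip{\hat g}{\chi(u)}\quad\Longrightarrow\quad\Delta(x,\hat u)\le2\,|\hat g-g(x)|.
\end{equation}

\section{The Algorithm}
\label{sec:algo}

Algorithm \ref{alg:main} gives two ways to carry out policy improvement with frozen features. The first compresses the state to $n$ bits and stores one action for each bit pattern. The second is for concave critics. It averages a list of actions with weights that are polynomials in the features.

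\begin{algorithm}[ht]
\caption{\label{alg:main}Policy improvement with frozen features}
Input: a critic $(\alpha,\chi)$; sizes $n$, or $k$ and $J$

\smallskip
\textbf{Table actor}
\begin{enumerate}[nosep]
\item Draw $\theta_j\sim\nu$ and $\xi_j\sim\mathrm{Unif}[-1,1]$ independently for $j\le n$. Let $s_j(x)=\mathrm{sign}(\phi(x;\theta_j)-\xi_j)\in\{\pm1\}$.
\item Use the $2^n$ features $\mathbf 1\{s(x)=s\}$, $s\in\{\pm1\}^n$.
\item Let column $s$ of $W$ maximize $\ip{\frac1n\sum_js_j\alpha(\theta_j)}{\chi(u)}$ over $u\in\U$.
\end{enumerate}

\smallskip
\textbf{Product actor}
\begin{enumerate}[nosep]
\item Draw $J-1$ independent \emph{product features of order $k$}. Each has the form $\prod_{i\le j}\phi(x;\theta_i)$, with $j$ uniform on $\{0,\dots,k\}$ and independent $\theta_i\sim\nu$. Add the constant feature.
\item Choose $W$ according to (\ref{eq:weights}) below.
\end{enumerate}
\end{algorithm}

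All our bounds are in terms of
\[
\kappa(\rho,\epsilon):=\min\left\{\frac{\sqrt\rho}{\epsilon},\ \frac1{\epsilon^2}\right\}.
\]

\begin{theorem}
\label{thm:upper}
Let $\epsilon\in(0,1)$ and let $Q$ be a critic of norm $1$ and rank $\rho$. Each of the following holds with probability at least $9/10$.
\begin{enumerate}[label=(\roman*)]
\item For any given $\mu$, the table actor of width $2^{\lceil400/\epsilon^2\rceil}$ is exact and has average regret at most $\epsilon$.
\item If $Q$ is concave, a product actor of width at most $d_X\log(2d_X)\,e^{C\kappa(\rho,\epsilon)}$ is exact and has worst-case regret at most $\epsilon$.
\end{enumerate}
\end{theorem}

No frozen architecture improves these exponents by more than a constant factor.

\begin{theorem}
\label{thm:lower}
Let $\epsilon\le c$ and $d_X\ge C/\epsilon^2$. In each case below there is a state space $\X$ with the following property. For every frozen architecture of the stated width, there are a critic of norm $1$ and a distribution $\mu$ for which the conclusion holds with probability at least $3/4$.
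\begin{enumerate}[label=(\roman*)]
\item Let $2\le\rho\le\infty$ and $J\le e^{c\kappa(\rho,\epsilon)}$. The action space is a fixed polytope with $d_U\le\rho+1$, and the critic is quadratic, concave and of rank $\rho$. Every actor has worst-case regret above $\epsilon$, and every exact actor has average regret above $\epsilon$.
\item Let $J\le e^{c/\epsilon^2}$. The action space is $[-2,2]$ and the critic has rank $2$. Every actor whose readout is $(\sqrt{d_X}/16)$-Lipschitz has average regret above $\epsilon$.
\end{enumerate}
\end{theorem}

For a whole MDP, the accuracy is divided by the horizon.

\begin{theorem}
\label{thm:mdp}
Let $\gamma\ge1/2$, $\epsilon\le c$, $2\le\rho\le\infty$ and $\kappa=\kappa(\rho,(1-\gamma)\epsilon)$. Consider MDPs in which $Q^*$ is a concave critic of norm $2Q_{\max}$ and rank $\rho$. For each of them, with probability at least $9/10$, a product actor of width at most $d_X\log(2d_X)e^{C\kappa}$ satisfies
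\begin{equation}
\label{eq:goal}
\|V^*-V^\pi\|_\infty\le\epsilon\,Q_{\max}.
\end{equation}
Conversely, let $d_X\ge C/((1-\gamma)\epsilon)^2$. There are $\X$ and $\U$ such that, for every frozen architecture of width at most $e^{c\kappa}$, one of these MDPs has no actor satisfying (\ref{eq:goal}), with probability at least $3/4$. Its rewards and transitions are Lipschitz in the action, and its transition densities are at most $3$ with respect to a fixed probability measure.
\end{theorem}

\paragraph{Remark:} With $\rho=\infty$, Theorems \ref{thm:upper}(i) and \ref{thm:lower}(i) give the law $2^{\Theta(1/\epsilon^2)}$. The $n=O(\epsilon^{-2})$ bits of the table actor already determine a good action. A linear readout, however, can in general do essentially no better than to list all their patterns. At a fixed small $\epsilon$, the exponent in Theorem \ref{thm:mdp} is of order $\min\{\sqrt\rho/(1-\gamma),\,1/(1-\gamma)^2\}$.

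\section{Theoretical Analysis}
\label{sec:analysis}

We first bound the error of the two actors. We then prove the lower bounds for a single improvement step, and finally pass to the whole horizon. The lemmas are proved in the appendix.

\subsection{Error of the two actors}

\paragraph*{Table actor}
Fix $x$. Since $\E[s_j(x)\mid\theta_j]=\phi(x;\theta_j)$, the vector $\hat g(x)=\frac1n\sum_js_j(x)\alpha(\theta_j)$ has mean $g(x)$, and $\E|\hat g(x)-g(x)|^2\le1/n$. By (\ref{eq:plugin}), the expected average regret is at most $2/\sqrt n$. Markov's inequality gives Theorem \ref{thm:upper}(i).

\paragraph*{Product actor}
We replace the bit pattern by a random estimate whose density is a polynomial in the quantity being estimated. Degree $\sqrt n/\eta$ is enough to estimate a unit vector of $\R^n$ to accuracy $\eta$ in each direction.

\begin{lemma}
\label{lem:kernel}
Let $n\ge4$ and $0<\eta\le1/\sqrt n$. There are a nonnegative polynomial $K$ of degree at most $4\sqrt n/\eta$ and a number $\bar t\in[3/4,1]$ with the following property. For every unit vector $y\in\R^n$, the function $K(\ip{y}{\cdot})$ is a probability density with respect to the uniform distribution on the sphere. If $Y$ has this density, then for every linear map $S$,
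\[
\E\,|S(Y/\bar t-y)|\le9\eta\,\|S\|_{\mathrm{HS}}.
\]
\end{lemma}

The next lemma turns polynomials into networks.

\begin{lemma}
\label{lem:products}
Let $e_1,\dots,e_n$ be orthonormal in $L^2(\nu)$ and let $y_i(x)=\E[e_i(\theta)\phi(x;\theta)]$. Let $k\ge n$, and let $p$ be a polynomial of degree at most $k$ with $|p|\le1$ on the unit ball of $\R^n$. The span of $M$ independent product features of order $k$ contains a function $\hat p$ with
\[
\E\sup_{x\in\X}|\hat p(x)-p(y(x))|\le e^{Ck}\sqrt{d_X\log(2M)/M}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}(ii)]
Put $\eta=\epsilon/26$, $n_0=\min\{\rho,\lfloor\eta^{-2}\rfloor-3\}$, $n=n_0+3$ and $k=\lceil4\sqrt n/\eta\rceil$. Then $n\le k\le C\kappa(\rho,\epsilon)$.

The operator $f\mapsto\E[\alpha f]$ on $L^2(\nu)$ has rank at most $\rho$ and Hilbert--Schmidt norm at most $1$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values, with right and left singular vectors $e_i$ and $h_i$; if it has smaller rank than $n_0$, complete the $e_i$ and set $\sigma_i=0$. Define $y(x)\in\R^{n_0}$ from $e_1,\dots,e_{n_0}$ as in Lemma \ref{lem:products}. Bessel's inequality gives $|y(x)|\le1$. Complete $y(x)$ to a unit vector $\tilde y=(y(x),y')\in\R^n$, and let $Sz=\sum_{i\le n_0}\sigma_iz_ih_i$ for $z\in\R^n$. Either $\sigma_{n_0+1}=0$ or $\sigma_{n_0+1}\le(n_0+1)^{-1/2}\le2\eta$, so
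\[
|S\tilde y-g(x)|\le2\eta.
\]

Let $\hat g_1,\dots,\hat g_N$ be a maximal $\eta$-separated subset of the ellipsoid $\{Sz:|z|\le2\}$. The balls of radius $\eta/2$ around these points are disjoint and lie in the ellipsoid with semi-axes $2(2\sigma_i+\eta/2)$. Comparing volumes,
\[
N\le\prod_{i\le n_0}2\,(1+4\sigma_i/\eta)\le\exp(n_0+4\sqrt{n_0}/\eta)\le e^{2k}.
\]
Let $u_l$ maximize $\ip{\hat g_l}{\chi(\cdot)}$. Let $E_l$ be the set of unit vectors $z$ for which $\hat g_l$ is the point nearest to $Sz/\bar t$, with ties broken by index, and put
\[
p_l=\int_{E_l}K(\ip{\tilde y}{z})\,dz.
\]
This is a polynomial in $(y,y')$. It is invariant under orthogonal maps of $y'$, because $S$ ignores the last three coordinates. Hence it is a polynomial in $y$ and $|y'|^2=1-|y|^2$, that is, a polynomial in $y$ of degree at most $k$. On the unit ball, $p_l\ge0$ and $\sum_lp_l=1$. By (\ref{eq:plugin}) and Lemma \ref{lem:kernel},
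\[
\sum_lp_l(y(x))\,\Delta(x,u_l)\le2\sum_lp_l(y(x))\,|\hat g_l-g(x)|\le2(\eta+9\eta+2\eta)=24\eta.
\]

Take $J$ of order $d_X\log(2d_X)e^{Ck}$ with $C$ large. By Lemma \ref{lem:products} and Markov's inequality, with probability at least $9/10$ all $N$ functions $\hat p_l$ are uniformly within $\eta/(2N)$ of $p_l(y(\cdot))$. Define
\begin{equation}
\label{eq:weights}
W\psi=\sum_l\lambda_lu_l,\qquad\lambda_l=(1-\eta)\hat p_l+\frac1N\Big(1-(1-\eta)\sum_{l'}\hat p_{l'}\Big).
\end{equation}
Then $\sum_l\lambda_l=1$ and $\lambda_l\ge(1-\eta)p_l\ge0$, so the actor is exact. The function $\Delta(x,\cdot)$ is convex and at most $2$. Hence the regret is at most $24\eta+2\eta=\epsilon$ at every state.
\end{proof}

\subsection{Analytic continuation}
\label{sec:lower}

The hard state space is a torus. A state is a list of $D$ angles $\vartheta_j$, placed on the unit sphere as
\[
x=D^{-1/2}(\cos\vartheta_j,\sin\vartheta_j)_{j\le D}.
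\]
Write $\E_0$ for the mean under uniform angles. We will tilt this distribution by an amount $T$ in a hidden direction $v\in\{\pm1\}^D$. The mean of a readout under the tilt is a polynomial in $T$. The key fact is that for a narrow actor this polynomial cannot be large at \emph{complex} $T$.

\begin{lemma}
\label{lem:disc}
Fix numbers $|\Gamma_I|\le1$ for $I\subset\{1,\dots,D\}$, and let
\[
P_{y,v}(T)=\sum_I\Gamma_I\,T^{|I|}\,\E_0\Big[y\prod_{j\in I}v_j\cos\vartheta_j\Big].
\]
Let $\mathcal V$ be a space of functions on the torus of dimension at most $J$. For at least $3/4$ of all $v$, every bounded $y\in\mathcal V$ with $\E_0y^2\le4$ satisfies $|P_{y,v}(T)|\le5\sqrt J$ on the complex disc $|T|\le1/2$.
\end{lemma}

We will show that small regret forces this polynomial to change quickly near $0$ while staying bounded on the real line. It must then be very large somewhere on the disc.

\paragraph*{Concave critics}
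Here we make the polynomial vanish to high order at $0$.

\begin{lemma}
\label{lem:code}
There is an absolute constant $\beta\in(0,1)$ such that for every $m\ge1$ there are nonempty sets $\mathcal C_+,\mathcal C_-\subset\{\pm1\}^m$ at Hamming distance at least $\beta m$ from each other, on which every product of fewer than $\beta m$ coordinates has the same mean. For $m=1$ we may take $\mathcal C_\pm=\{\pm1\}$.
\end{lemma}

Let $0<\tau\le1/16$, $\ell=\lceil(32/(\beta\tau))^2\rceil$ and $D=m\ell$. Index the angles by pairs $(i,j)$ with $i\le m$ and $j\le\ell$, and put
\[
t_i(x)=\frac1\ell\sum_{j\le\ell}v_{ij}\cos\vartheta_{ij}.
\]
An action is a triple $u=(a,b,w)\in\R^m\times\R\times\R$. The action space and the critic are
\begin{align*}
\U&=\mathcal P\times[-2,2],\qquad\mathcal P=\mathrm{conv}\{(s,\sigma):\sigma=\pm1,\ s\in\mathcal C_\sigma\},\\
q_v(x,u)&=m^{-3/2}\ip{t(x)}{a}-\tfrac19(w-b)^2.
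\end{align*}
Each $t_i$ is linear in $x$, with a coefficient vector of length $\sqrt m$. Take $\chi=2^{-1/2}(a/\sqrt m,\,(w-b)^2/9)$ and $g=\sqrt2\,(t/m,\,-1)$. By (\ref{eq:affine}), $q_v$ is a concave critic of rank $m+1$ and norm $\sqrt{8e}<5$.

For $s\in\{\pm1\}^m$ and $T\in[-1,1]$, let $\mu_{s,T}$ have density $\prod_{i,j}(1+Ts_iv_{ij}\cos\vartheta_{ij})$. Under it, $t_i$ has mean $Ts_i/2$ and variance at most $1/\ell$. Let $\mu_v$ be the law of $x\sim\mu_{s,\tau}$ when $\sigma$ is a uniform sign and $s$ is uniform on $\mathcal C_\sigma$. Then
\begin{equation}
\label{eq:small}
\E_{\mu_v}\,m^{-3/2}\|t\|_1\le\tau/\sqrt m.
\end{equation}

\begin{lemma}
\label{lem:hard}
Let $c_1=\beta/144$, and let $\mathcal V$ have dimension at most $J$, where $9J<2^{\beta m/(12\tau)}$. For at least $3/4$ of all $v$, every policy $(a,b,w):\X\to\U$ with $w\in\mathcal V$ has average regret above $c_1\tau/\sqrt m$ for $q_v$ and $\mu_v$.
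\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
Use the critics $q_v/5$ with
\begin{equation}
\label{eq:params}
m=\min\{\rho-1,\lfloor(c_1/(80\epsilon))^2\rfloor\},\qquad\tau=5\epsilon\sqrt m/c_1.
\end{equation}
Then $\tau\le1/16$, $2D\le C/\epsilon^2$ and $m/\tau\ge c\kappa(\rho,\epsilon)$. So Lemma \ref{lem:hard} applies to the span $\mathcal V$ of any realization of the features. By Fubini's theorem, its conclusion holds for some fixed $v$ with probability at least $3/4$.

On this event, an exact actor has $w\in\mathcal V$ and therefore average regret above $\epsilon$. Now suppose that some actor has worst-case regret at most $\epsilon$. Comparing its action with $(a,b,b)$ gives $|w-b|\le3\sqrt{5\epsilon}<1$, so $|w|<2$ at every state. The projection onto $\U$ acts on the last coordinate by clipping to $[-2,2]$. Thus $w$ equals the last coordinate of the readout and lies in $\mathcal V$, which contradicts Lemma \ref{lem:hard}.
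\end{proof}

\paragraph*{Scalar actions}
Without concavity, one action coordinate is enough. Let $D=\lfloor d_X/2\rfloor$, $t=\frac1D\sum_jv_j\cos\vartheta_j$, and
\begin{equation}
\label{eq:wells}
q_v(x,u)=t\sin(\pi u/2)+\sin^2(\pi u/2),\qquad u\in[-2,2].
\end{equation}
As above, this is a critic of rank $2$ and norm $5$. Its regret is
\[
\Delta=|t|-t\sin(\pi u/2)+\cos^2(\pi u/2).
\]
A good policy must switch from $-1$ to $1$ within a window of length $O(\epsilon)$ in $t$, and it may spend only an $O(\epsilon)$ fraction of that window in between. Clipping allows the readout to be huge on a small set, which the next lemma handles.

\begin{lemma}
\label{lem:remez}
Let $f$ be a real polynomial with $|f|\le e^k$ on the complex disc $|z|\le4r$, where $k\ge1$. Suppose that $|f|\le2$ on $[-r,r]$ outside a set of measure at most $\eta\le1/4$ under the arcsine law of that interval. Then
\[
|f(z)|\le4\exp\big(Ck(\eta+|\mathrm{Im}\,z|/r)\big)\qquad\text{for }|z|\le r/2.
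\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
Let $\tau=500\epsilon\le1/64$, and let $\mu_T$ have density $\prod_j(1+Tv_j\cos\vartheta_j)$. Let $\mu$ be the law of $x\sim\mu_T$ when $T$ is drawn from the equal mixture of five laws: the point masses at $0$, $\tau/4$ and $-\tau/4$, and the arcsine laws on $[-\tau,\tau]$ and $[-1/8,1/8]$. By Fubini's theorem, we can fix $v$ so that the conclusion of Lemma \ref{lem:disc}, with $\Gamma\equiv1$, holds with probability at least $3/4$. On that event, suppose that a $(\sqrt{d_X}/16)$-Lipschitz readout $y$ gives average regret at most $\epsilon$ for $q_v/5$. Put $p(T)=\E_{\mu_T}y=P_{y,v}(T)$. We show that $\log J\ge c/\epsilon^2$.

For $|T|\le1/8$, each factor of $\mu_T$ has density between $7/8$ and $9/8$. So it has Poincar\'e constant at most $2$, and so does the product. The map $\vartheta\mapsto x$ is $D^{-1/2}$-Lipschitz and $D\ge d_X/3$, so $\mathrm{Var}_{\mu_T}(y)<1/32$. Hence
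\begin{equation}
\label{eq:conc}
\mu_T\{|y-p(T)|\le1/4\}>1/2.
\end{equation}
Call $T$ \emph{good} if the mean regret for $q_v$ under $\mu_T$ is at most $1/16$. Each of the five components has mean regret at most $25\epsilon$. So the three atoms are good, and the bad set has measure at most $\eta=400\epsilon$ under both arcsine laws. Since $\cos^2(3\pi/8)>1/8$, at a good $T$ the action is within $1/4$ of $\{\pm1\}$ with probability above $1/2$, and it then equals $y$. With (\ref{eq:conc}) this gives
\[
1/2\le|p(T)|\le3/2\qquad\text{for good }T.
\]
In particular $\E_0y^2\le4$, so $|p|\le e^k$ on $|T|\le1/2$, where $k=\log(5\sqrt J)$.

Suppose that $p(\tau/4)\le-1/2$. By (\ref{eq:conc}), $\sin(\pi u/2)\le0$ with probability above $1/2$ under $\mu_{\tau/4}$. Also
\[
\Delta\ge t\,(1-\sin(\pi u/2))\ge\tfrac\tau8(1-\sin(\pi u/2))-2|t-\tfrac\tau8|.
\]
The mean regret is then at least $\tau/16-2/\sqrt D>25\epsilon$, which is impossible. So $p(\tau/4)\ge1/2$, and likewise $p(-\tau/4)\le-1/2$.

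Lemma \ref{lem:remez} with $r=1/8$ gives $|p|\le e^{k'}$ on $|z|\le4\tau$, where $k'=2+Ck\tau$. We claim that $k'\eta\ge c$, and may assume that $k'\eta\le1$. Apply the lemma again with $r=\tau$, and use Cauchy's estimate on discs of radius $\tau/(4k')$. This gives $|p'|\le Ck'/\tau$ on $[-\tau/4,\tau/4]$. So $|p|<1/2$ on a subinterval of length at least $c\tau/k'$. All its points are bad, and its arcsine measure in $[-\tau,\tau]$ is at least $c/k'$. This proves the claim. Thus $k'\ge c/\epsilon$, and $k\ge c/\epsilon^2$.
\end{proof}

\subsection{Error over the horizon}

\begin{proof}[Proof of Theorem \ref{thm:mdp}]
A policy with worst-case regret $\delta$ for $Q^*$ loses at most $\delta/(1-\gamma)$ in value. So the upper bound is Theorem \ref{thm:upper}(ii) for $Q^*/(2Q_{\max})$ at accuracy $(1-\gamma)\epsilon/2$.

For the lower bound, take the concave family with $\epsilon$ replaced by $5(1-\gamma)\epsilon$ in (\ref{eq:params}), and fix $v$ as in that proof. Let $\bar q=\E_{\mu_v}\max_uq_v$ and $f=(q_v-\bar q)/3\in[-1,1]$. Add two absorbing states $x_+$ and $x_-$ with rewards $1$ and $0$, placed at the unit vectors of two new coordinates. On the torus the reward is $1/2$. The next state is $x_+$ with probability $\max\{f,0\}$, it is $x_-$ with probability $\max\{-f,0\}$, and otherwise it is drawn from $\mu_v$. This kernel is Lipschitz in the action, and it has density at most $3$ with respect to $(\mu_v+\delta_{x_+}+\delta_{x_-})/3$.

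Since $\E_{\mu_v}\max_uf=0$, substitution in the Bellman equation shows that
\[
Q^*=\tfrac12Q_{\max}(1+\gamma f)\qquad\text{on the torus.}
\]
On $\X$, the indicator of the torus is the affine function $\iota(x)=1-\ip{x}{x_++x_-}$. Up to a function of the state alone, $Q^*$ therefore equals
\[
\tfrac\gamma6Q_{\max}\big(m^{-3/2}\ip ta-\tfrac19\iota(x)(w-b)^2\big)
\]
on all of $\X$. By (\ref{eq:affine}), it is a concave critic of norm $2Q_{\max}$ and rank $m+1$.

Suppose that an actor $\pi$ satisfies (\ref{eq:goal}). Its regret for $Q^*$ is at most $V^*-V^\pi$, so its regret for $q_v$ is at most $12\epsilon<1/9$ everywhere on the torus. As before, this forces $w\in\mathcal V$. By Lemma \ref{lem:hard}, its average regret $R$ for $q_v$ satisfies
\[
R>c_1\tau/\sqrt m=25(1-\gamma)\epsilon.
\]
Let $L=\E_{\mu_v}(V^*-V^\pi)$ and $F=\E_{\mu_v}|f(x,\pi(x))|$. By (\ref{eq:small}), $F\le(R+2\tau/\sqrt m)/3\le R/c_1$. Averaging the Bellman equation of $\pi$ over $\mu_v$ gives $L=\gamma Q_{\max}R/6+\gamma(1-F)L$. Hence
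\[
L\ge\frac{Q_{\max}}{12}\cdot\frac{R}{1-\gamma+R/c_1}\ge\frac{Q_{\max}}{24}\min\Big\{\frac R{1-\gamma},\,c_1\Big\}>\epsilon Q_{\max},
\]
which contradicts (\ref{eq:goal}).
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{One Trained Neuron}

For $m=1$, the concave instance has two free action coordinates with box constraints, $|b|\le1$ and $|w|\le2$, and the critic is $tb-(w-b)^2/9$. Let $\mathrm{clip}$ denote clipping to $[-1,1]$. The policy $b=w=\mathrm{clip}(t/\epsilon)$ has worst-case regret at most $\epsilon$ and uses a single trained hidden unit. By Theorem \ref{thm:lower}(i), a frozen actor needs $e^{c/\epsilon}$ units to match it.

For the critic (\ref{eq:wells}) and any $\mu$, averaging shows that some $t_0\in[0,\epsilon]$ has $\mu\{|t-t_0|<\epsilon^2\}\le2\epsilon$. The single unit $\mathrm{clip}((t-t_0)/\epsilon^2)$ then has average regret $O(\epsilon)$. It meets the Lipschitz condition of Theorem \ref{thm:lower}(ii) once $d_X\ge256\,\epsilon^{-4}$. A frozen actor under the same condition needs $e^{c/\epsilon^2}$ units.

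\subsection{The Classes of \texttt{RANDPOL}}
\label{sec:randpol}

With Fourier features, the scalar actor of \cite{sharma} is $\sum_{j\le J}\alpha_j\phi(x;\theta_j)$ with $|\alpha_j|\le C'/J$. With high probability the matrix of frequencies has operator norm at most $2(\sqrt J+\sqrt{d_X})$. All these readouts are then $2C'(1+\sqrt{d_X/J})$-Lipschitz. Theorem \ref{thm:lower}(ii) thus applies to them, with clipping allowed, as soon as $J$ and $d_X$ exceed $(64C')^2$. For small $\epsilon$ and large $d_X$, this covers the width of order $(C'/\epsilon)^2$ prescribed there.

The critic class $\mathcal F(\Theta)$, with coefficient bound $1$, consists of the functions
\[
Q(x,u)=\E\big[\alpha(\omega,\omega',\zeta)\cos(\ip\omega x+\ip{\omega'}u+\zeta)\big],\qquad|\alpha|\le1,
\]
where $\omega'$ is another standard Gaussian vector. The law $2^{\Theta(1/\epsilon^2)}$ holds inside this class, up to logarithms in the exponent.

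\begin{corollary}
\label{cor:fourier}
Theorem \ref{thm:upper}(i) holds for every $Q\in\mathcal F(\Theta)$. Conversely, let $\epsilon\le c$ and $d_X\ge C/\epsilon^2$. There are $\X$ and $\U$, each in a unit ball, such that for every frozen architecture with $\log J\le c/(\epsilon\log(1/\epsilon))^2$ there are $Q\in\mathcal F(\Theta)$ and $\mu$ for which, with probability at least $3/4$, every exact actor has average regret above $\epsilon$.
\end{corollary}

\section{Conclusions}

We determined, up to constants in the exponent, how wide a frozen actor must be when only the critic is known to be simple. The required width is exponential in the width of the critic. Concavity and low rank reduce the exponent, but only as far as $\sqrt\rho/\epsilon$. A general polynomial guarantee for such actors therefore needs an assumption on the policy itself. The alternatives are to train a hidden layer or to maximize the critic at run time.

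Our results concern representation, and two cases remain open. For nonconcave critics of bounded rank and unrestricted exact actors, the exponent lies between $1/\epsilon$ and $1/\epsilon^2$. For the average regret of clipped actors, our lower bound needs the Lipschitz condition of Theorem \ref{thm:lower}(ii). We also note that the polytopes in Theorem \ref{thm:lower}(i) have exponentially many vertices when $\rho$ is large. We do not know whether the factor $\sqrt\rho$ is needed for boxes.

\newpage
\appendix
\section*{Appendix}

We begin with the two lemmas behind the product actor.

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
Let $G_j$ be the orthonormal polynomials for the law of one coordinate of a uniform unit vector in $\R^n$. They are normalized Gegenbauer polynomials \cite[Section 4.7]{szego}, and satisfy $tG_j=a_{j+1}G_{j+1}+a_jG_{j-1}$ with $a_j>0$ and
\[
1-4a_j^2=\frac{(n-2)(n-4)}{(2j+n-2)(2j+n-4)}.
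\]
So $a_j$ is nondecreasing and at most $1/2$. Put $s=\lceil\sqrt n/\eta\rceil\ge n$, $h=\lceil1/\eta\rceil\ge2$ and $\bar t=2a_s$. Then
\[
1-\bar t\le1-4a_s^2\le\frac{n^2}{4s^2}\le\min\Big\{\frac14,\frac{n\eta^2}4\Big\}.
\]
For $s\le j\le s+h$ we have $1-4a_j^2\ge(1-4a_s^2)(1-2h/s)$, and therefore
\[
0\le a_j-a_s\le4a_j^2-4a_s^2\le\frac{n^2h}{2s^3}\le\sqrt n\,\eta^2\le\eta.
\]
Let $f_j=\sqrt{2/h}\,\sin(\pi(j-s)/h)$ for $s\le j\le s+h$, and $f_j=0$ otherwise. Then $\sum_jf_j^2=1$ and $\sum_jf_jf_{j+1}=\cos(\pi/h)$. Set $K=(\sum_jf_jG_j)^2$. This gives a probability density, and its degree is at most $2(s+h)\le4\sqrt n/\eta$.

Let $t=\ip yY$. The recurrence gives $\E t=2\sum_ja_{j+1}f_jf_{j+1}\ge\bar t\cos(\pi/h)$, so
\[
\E(1-t^2)\le2\E(1-t)\le(n/2+\pi^2)\eta^2\le4(n-1)\eta^2.
\]
It also shows that $(\E(t-\bar t)^2)^{1/2}$ is the $\ell^2$ norm of the sequence
\[
a_s(f_{j-1}-2f_j+f_{j+1})+(a_j-a_s)f_{j-1}+(a_{j+1}-a_s)f_{j+1}.
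\]
The first differences of $f$ have norm $(2-2\cos(\pi/h))^{1/2}\le\pi\eta$, so its second differences have norm at most $2\pi\eta$. Hence $\E(t-\bar t)^2\le(\pi\eta+2\eta)^2\le36\eta^2$.

Write $Y=ty+\sqrt{1-t^2}\,Z$, where $Z$ is uniform on the unit sphere of $y^\perp$ and independent of $t$. Then $\E Z=0$ and $\E|SZ|^2\le\|S\|_{\mathrm{HS}}^2/(n-1)$, so
\[
\E|S(Y-\bar ty)|^2=\E(t-\bar t)^2\,|Sy|^2+\E(1-t^2)\,\E|SZ|^2\le40\eta^2\|S\|^2_{\mathrm{HS}}.
\]
The claim follows because $\frac43\sqrt{40}<9$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:products}]
Write $p=\sum_{j\le k}p_j$, where $p_j(y)=\ip{A_j}{y^{\otimes j}}$ for a symmetric tensor $A_j$. A univariate polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ has coefficients of size at most $3^k$. Restricting $p$ to lines through the origin gives $|p_j|\le3^k$ on the unit sphere. For a standard Gaussian $G\in\R^n$, the top Hermite component of $p_j(G)$ has squared norm $j!\,|A_j|^2$. Hence
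\[
j!\,|A_j|^2\le\E p_j(G)^2\le9^k\,\E|G|^{2j}=9^k\prod_{i<j}(n+2i)\le9^k\,2^{n+2j}\,j!,
\]
and $|A_j|\le e^{Ck}$.

Let $e=(e_1,\dots,e_n)$. To the product feature $\psi=\prod_{i\le j}\phi(\cdot;\theta_i)$ attach the coefficient
\[
\alpha=(k+1)\ip{A_j}{e(\theta_1)\otimes\cdots\otimes e(\theta_j)}.
\]
By independence and orthonormality, $\E[\alpha\psi(x)]=p(y(x))$ and $\E\alpha^2=(k+1)\sum_j|A_j|^2\le e^{Ck}$. Let $\hat p$ be the average of the $M$ independent copies of $\alpha\psi$.

We have $|\psi|\le1$. The Lipschitz constant of $\psi$ is at most $\sum_{i\le j}|\omega_i|$, whose second moment is at most $k^2d_X$. Take an $M^{-1/2}$-net of the unit ball with at most $(3\sqrt M)^{d_X}$ points. Symmetrization, the sub-Gaussian maximal inequality on the net, and the Cauchy--Schwarz inequality off the net give
\[
\E\sup_x|\hat p(x)-p(y(x))|\le2(\E\alpha^2)^{1/2}\left(\sqrt{\frac{2\log(2(3\sqrt M)^{d_X})}M}+k\sqrt{\frac{d_X}M}\right).\qedhere
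\]
\end{proof}

Next come the lemmas for the lower bounds.

\begin{proof}[Proof of Lemma \ref{lem:disc}]
The functions $e_I=\prod_{j\in I}\sqrt2\cos\vartheta_j$ are orthonormal. The coefficient of $T^k$ in $P_{y,v}$ is
\[
L_k(y)=2^{-k/2}\sum_{|I|=k}\Gamma_I\,\E_0[ye_I]\prod_{j\in I}v_j.
\]
For uniform $v$ the products $\prod_{j\in I}v_j$ are orthonormal too. So $\E_v\sum_kL_k(y)^2\le\E_0y^2$ for each fixed $y$, by Bessel's inequality.

Let $y_1,\dots,y_{J'}$, with $J'\le J$, be an orthonormal basis of the bounded functions in $\mathcal V$, modulo null functions. By Markov's inequality, $\sum_i\sum_kL_k(y_i)^2\le4J$ for at least $3/4$ of all $v$. Fix such a $v$. If $y\in\mathcal V$ is bounded and $\E_0y^2\le4$, then $\sum_kL_k(y)^2\le16J$ by the Cauchy--Schwarz inequality. For $|T|\le1/2$ it follows that $|P_{y,v}(T)|\le4\sqrt J\,(\sum_k4^{-k})^{1/2}\le5\sqrt J$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:code}]
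Identify $\{\pm1\}^m$ with $\mathbb F_2^m$. A Hamming ball of radius $m/20$ has at most $2^{0.3m}$ points. Let $\mathcal C$ be the span of $\lfloor m/2\rfloor$ independent uniform vectors. A given nonzero vector is orthogonal to $\mathcal C$ with probability $2^{-\lfloor m/2\rfloor}$. So for $m\ge20$ we can choose $\mathcal C$ so that no nonzero vector of weight at most $m/20$ is orthogonal to it. Every nonempty product of at most $m/20$ distinct coordinates then has mean zero on every coset of $\mathcal C$.

The balls of radius $m/20$ around $\mathcal C$ cover at most $2^{0.8m}$ points, so some $z$ lies outside them. Take $\mathcal C_+=\mathcal C$, $\mathcal C_-=\mathcal C+z$ and $\beta=1/20$. For $m<20$ only the empty product is constrained, and we take $\mathcal C_\pm=\{\pm(1,\dots,1)\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hard}]
With $(\sigma,s)$ distributed as in the definition of $\mu_v$, put $\Gamma_I=\E[\sigma\prod_{(i,j)\in I}s_i]$. By Lemma \ref{lem:code}, $\Gamma_I=0$ whenever $|I|<j_0:=\lceil\beta m\rceil$. Fix a $v$ for which the conclusion of Lemma \ref{lem:disc} holds. Suppose that a policy with $w\in\mathcal V$ has average regret $R\le c_1\tau/\sqrt m$.

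We first show that $w$ reveals $\sigma$. Write $(a,b)$ as a convex combination of the points that generate $\mathcal P$. Those with last coordinate $-\sigma$ have total weight $(1-\sigma b)/2$, and each such point $(s',-\sigma)$ has $\ip s{s-s'}\ge2\beta m$. Hence $\ip s{s-a}\ge\beta m(1-\sigma b)$. Comparing the policy with the action $(s,\sigma,\sigma)$ gives
\[
m^{3/2}\Delta\ge\ip t{s-a}\ge\tfrac12\tau\beta m(1-\sigma b)-2\|t-\tau s/2\|_1.
\]
Taking means,
\[
\tfrac12\tau\beta\,\E(1-\sigma b)\le\sqrt m\,R+2/\sqrt\ell\le\beta\tau/8,
\]
so $\E\sigma b\ge3/4$. Comparing with $(a,b,b)$ gives $\Delta\ge(w-b)^2/9$, so $\E|w-b|\le3\sqrt R\le1/4$. Thus $\E\sigma w\ge1/2$.

Expanding the densities shows that $P:=P_{w,v}$ satisfies $P(T)=\E[\sigma\int w\,d\mu_{s,T}]$ on $[-1,1]$. Since $|w|\le2$, we have
\[
P(\tau)\ge\tfrac12,\qquad|P|\le2\text{ on }[-1,1],\qquad|P|\le5\sqrt J\text{ on }|T|\le\tfrac12,
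\]
and $P$ has a zero of order at least $j_0\ge1$ at the origin.

On the upper half of the disc $|T|<1/2$, the harmonic function $\frac2\pi\arg\frac{1+2T}{1-2T}$ has boundary values $0$ on the diameter and $1$ on the arc. It is at most $\frac4\pi\arctan(2|T|)\le3|T|$. The maximum principle for $\log|P|$, that is, the two-constants theorem \cite{ransford}, gives
\[
|P(T)|\le2\,(3\sqrt J)^{3|T|}.
\]
The same bound holds on the lower half. Now apply the maximum principle to $P(T)/T^{j_0}$ on the disc of radius $8\tau\le1/2$:
\[
\tfrac12\le P(\tau)\le8^{-j_0}\cdot2\,(9J)^{12\tau}.
\]
So $(9J)^{12\tau}\ge8^{j_0}/4\ge2^{\beta m}$, contrary to the assumption on $J$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:remez}]
We use two classical inequalities. The first is the trigonometric Remez inequality \cite[Section 5.1]{borwein}: a real trigonometric polynomial of degree $n$ that is bounded by $1$ on a period, outside a set of length $s\le\pi/2$, is bounded by $e^{Cns}$ everywhere. The second is Bernstein's lemma \cite{ransford}: a polynomial of degree $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $|z+\sqrt{z^2-1}|^n$ at $z$, with the branch of modulus at least $1$. For $|z|\le1/2$ this is at most $e^{Cn|\mathrm{Im}\,z|}$.

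By scaling, let $r=1$. Let $f_n$ be the Taylor polynomial of $f$ of degree $n=\lceil k\rceil$. Cauchy's estimates give $|f-f_n|\le e^k4^{-n}/3\le1$ on the unit disc. So $|f_n(\cos\vartheta)|\le3$ outside a set of angles of length at most $2\pi\eta$. The Remez inequality gives $|f_n|\le3e^{Cn\eta}$ on $[-1,1]$. Bernstein's lemma and $|f|\le|f_n|+1$ complete the proof.
\end{proof}

Finally, we treat the class $\mathcal F(\Theta)$.

\begin{proof}[Proof of Corollary \ref{cor:fourier}]
The joint features have kernel $\frac12e^{-|x-x'|^2/2}\cdot e^{-|u-u'|^2/2}$. Its Hilbert space is the tensor product of the spaces of the two factors, and the first factor is the kernel of $\phi$. A function $Q\in\mathcal F(\Theta)$ has norm at most $1$ there. Expand it in an orthonormal basis $(\chi_i)$ of the second space. Since $\sum_i\chi_i(u)\chi_i(u')=e^{-|u-u'|^2/2}$, this exhibits $Q$ as a critic of norm $1$.

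For the converse, use the concave family with $\tau=1/16$. Put $\lambda=\sqrt{c_1}/2$ and $\delta=c_1\tau/\sqrt m$, and take
\[
\U=\{u=\lambda(a/\sqrt m,\,b):(a,b)\in\mathcal P\}.
\]
The linear critic $q^0=m^{-3/2}\ip ta$ equals $\ip{Ax}u$ for a matrix with $\|A\|_{\mathrm{HS}}=1/\lambda$. An exact actor for $\U$ has $b\in\mathcal V$, and its regret for $q^0$ is the regret of $(a,b,b)$ for $q_v$. If $\log J\le cm$ and $m$ is large, Lemma \ref{lem:hard} and Fubini's theorem give a $v$ such that, with probability at least $3/4$, all exact actors have average regret above $\delta$ for $q^0$.

Let $q^1=e^{-|u|^2/2}q^0$. Since $|u|^2\le2\lambda^2$, inequality (\ref{eq:small}) gives $\E_{\mu_v}\sup_u|q^1-q^0|\le\lambda^2\tau/\sqrt m=\delta/4$. So the average regret for $q^1$ exceeds $\delta/2$. For $|x|=1$, Gaussian integration shows that $q^1$ has the representation that defines $\mathcal F(\Theta)$, with the unbounded coefficient
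\[
\alpha=-2\sqrt e\,\ip{A\omega}{\omega'}\cos\zeta.
\]
The Gaussian bilinear form $\ip{A\omega}{\omega'}$ has variance $1/\lambda^2$, an absolute constant, and hence exponential tails with absolute constants. Truncating $\alpha$ at $\Lambda=C\log(2m)$ therefore changes $q^1$ by at most $\delta/8$ uniformly. After division by $\Lambda$, the truncated critic lies in $\mathcal F(\Theta)$, and the average regret for it exceeds $\delta/(4\Lambda)\ge c/(\sqrt m\log(2m))$. Choosing $m$ to be a small constant times $(\epsilon\log(1/\epsilon))^{-2}$ completes the proof.
\end{proof}

\end{document}
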